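# A short proof of the oracle property of the weighted covariance matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Liu and Pan mix a thresholding estimator with a linear shrinkage estimator and choose the weight by cross validation. Their main theorem states that the result approaches an oracle estimator. We give a shorter proof by showing that the cross-validated weight and the oracle weight are both close to one explicit number. The argument dispenses with their condition on the number of nonzero covariances and sharpens the spectral norm bound. Their theorem on the shrinkage estimator follows from the same lemmas.

*Keywords:* Cross validation, Oracle estimator, Shrinkage, Thresholding.
*2020 MSC:* 62H12, 62F12

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$ or larger, the sample covariance matrix has to be regularized. Two approaches are common.

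One is shrinkage, towards a multiple of the identity as in Ledoit and Wolf [8] or towards the diagonal as in Touloumis [11]. The other is thresholding, studied for sparse matrices by Bickel and Levina [1], Rothman et al. [9] and Cai and Liu [4]. Huang and Fryzlewicz [7] shrink the sample matrix towards its thresholded version. Cross-validated selection from a finite list of estimators is analyzed in [1] and by Boileau et al. [2].

Yang et al. [13] take a weighted average of a thresholding estimator and a shrinkage estimator. Their main result, Theorem 2 of [13], compares the cross-validated average with an oracle. Their proof, the only one we know of, compares the numerator and denominator of the weight with their expectations, entry by entry. It uses seven lemmas, a case distinction on the size of the support, and their earlier theorem on the shrinkage estimator.

The contribution of this article is to compute the weights instead of comparing them. Let $R$ be the population correlation matrix and $\lambda$ the threshold. Off the diagonal, the error of thresholding is negligible beside that of shrinkage. On the diagonal, shrinkage is exact and thresholding errs by exactly $\lambda$. We show that both weights are consequently close to

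$$\rho_*=\frac{\|R-I\|_F^2}{\|R-I\|_F^2+p\lambda^2}. \tag{1}$$

The proof consists of one matrix decomposition and three short lemmas. It has no case distinction on the support and uses neither exact support recovery nor the shrinkage theorem. It also allows for the randomness of the shrinkage intensity and for the smaller size of the training sample, both of which are suppressed in the proof in [13].

The supporting tools are classical. Splitting sums according to the support is taken from [13], and Lemma 1 is a second-moment form of the entrywise arguments in [1, 4, 9]. Lemma 2 uses the Fourier approach to small ball probabilities of Esseen and Halász [6]; see also Friedland et al. [5]. Lemma 3 uses Rudelson's inequality [10] in the form given by Tropp [12].

Section 2 defines the estimators and Section 3 states the results. All proofs are in the Appendix.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent copies of a centered vector $X=(x_1,\dots,x_p)^\top$ with covariance matrix $\Sigma=(\sigma_{ij})$. Put $D=\operatorname{diag}(\Sigma)$, $\sigma_*=\max_{ij}\sigma_{ij}$, $Y=(y_j)=D^{-1/2}X$ and $R=(r_{ij})=EYY^\top$. The sample versions are

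$$S_n=(s_{ij})=\frac1n\sum_kX_kX_k^\top,\qquad D_n=\operatorname{diag}(S_n),\qquad R_n=(r_{n,ij})=D_n^{-1/2}S_nD_n^{-1/2}.$$

In degenerate cases we keep $r_{n,ii}=1$ and otherwise set $0/0=0$.

Let $\mathcal T$ and $\mathcal T^c$ be the sets of off-diagonal positions where $\sigma_{ij}\ne0$ and $\sigma_{ij}=0$, respectively. The matrices $M_{\mathcal T}$, $M_{\mathcal T^c}$ and $M_{\rm off}$ keep the entries of $M$ in $\mathcal T$, in $\mathcal T^c$ and off the diagonal, and vanish elsewhere. Let $s_R$ be the largest number of nonzero entries in a row of $R$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for the Euclidean norm.

Split the sample in a fixed proportion into two parts $U$ and $V$. A superscript $U$ or $V$ means that a statistic is computed from that part alone.

### 2.1. Cross-validated linear shrinkage

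Fix $0<\varepsilon'<1$ and let $\Pi$ be the projection onto $[0,1-\varepsilon']$. The empirical and oracle intensities are

$$\hat\tau^e=\Pi\left(\frac{\langle S^U_{\mathcal T},S^V_{\mathcal T}\rangle}{\|S^U_{\rm off}\|_F^2}\right),\qquad \tau^o=\Pi\left(\frac{\|\Sigma_{\rm off}\|_F^2}{E\|S_{n,\rm off}\|_F^2}\right).$$

The corresponding estimators are $\widehat\Sigma^e_{sh}=D_n+\hat\tau^eS_{n,\rm off}$ and $\Sigma^o_{sh}=D_n+\tau^oS_{n,\rm off}$.

### 2.2. Weighted method

Let $\lambda=K\sqrt{(\log p)/n}$, with $K$ a sufficiently large constant. Define

$$\widehat R_1=\big(\operatorname{sign}(r_{n,ij})(|r_{n,ij}|-\lambda)_+\big),\qquad \widehat R_2=I+\hat\tau^eR_{n,\rm off},\qquad \Delta=\widehat R_1-\widehat R_2.$$

To compute these from $U$, one keeps the same $\lambda$ and splits $U$ again. Set

$$L^o=\frac{E\langle R-\widehat R_2,\Delta\rangle}{E\|\Delta\|_F^2},\qquad \widehat L^e=\frac{\langle R_n^V-\widehat R_2^U,\Delta^U\rangle}{\|\Delta^U\|_F^2}.$$

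Let $\hat s$ be the largest number of nonzero entries in a row of $\widehat R_1$. The cutoff $c(p)$ of [13] is a constant times a positive power of $n/\log p$; we only use $c(p)\ge1$. Put $\rho^o=L^o$ if $s_R>c(p)$, and $\hat\rho^e=\widehat L^e$ if $\hat s>c(p)$. Otherwise the respective weight is $1$. The estimators $\widehat\Sigma^o_w$ and $\widehat\Sigma^e_w$ are

$$\rho\,D_n^{1/2}\widehat R_1D_n^{1/2}+(1-\rho)\widehat\Sigma^e_{sh}$$

with $\rho=\rho^o$ and $\rho=\hat\rho^e$, respectively.

**Remark 1.** These are the estimators of [13], with three conventions made explicit. First, the intensities are its ratios (6) and (3), truncated to the range imposed in its problem (2). Second, its $\lambda=O(\sqrt{(\log p)/n})$ is taken with a large constant, as in the support recovery theorem of [9] on which it relies. Third, $\widehat L^e$ is the solution of its problem (23), without the expectation signs printed in its (24). Projecting $L^o$ or $\widehat L^e$ onto $[0,1]$ would not affect our results, since $\rho_*\in[0,1]$.

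## 3. Theoretical Properties

Throughout, $p\to\infty$, and $c,C$ are positive constants that may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ when also $v\lesssim u$.

**Conditions**

(C1) For some $t_0>0$, $Ee^{ty_j}\le C$ for all $j$ and $|t|<t_0$.

(C2) $X=\Sigma^{1/2}z$, where $z$ has i.i.d. entries with mean $0$, variance $1$ and fourth moment at most $C$. Moreover, $\max_jE|y_j|^{4\ell}\le C$ for some $\ell\ge1$.

(C3) $n\asymp p^\alpha$, $|r_{ij}|\ge cp^{-\xi}$ on $\mathcal T$, $\sigma_*\le Cp^\zeta$, and $\operatorname{var}(x_ix_j)\ge c$ for $i\ne j$. Here $\xi>0$, $\zeta\ge0$ and $\beta:=\alpha-4\xi-4\zeta>0$.

(C4) Either $\mathcal T$ is empty, or $|\mathcal T|\asymp p^{\gamma_1}$ with $\gamma_1<2-\alpha-2\xi-2\zeta$ or $\gamma_1>2-\alpha+2\xi+2\zeta$.

(C5) $\|R\|_2\le C$.

These are the conditions with the same labels in [13], except that we have dropped some inequalities from (C4). The theorems are also numbered as in [13]. The first concerns the shrinkage estimator.

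**Theorem 1.** *Assume (C3), (C4) and (C5). Assume also either (C1), or (C2) with $\ell\beta>2$. Then, for some $\varepsilon_1>0$, $\hat\tau^e-\tau^o=O_P(p^{-\varepsilon_1})$ and*

$$\|\widehat\Sigma^e_{sh}-\Sigma^o_{sh}\|_2=O_P\Big(p^{-\varepsilon_1}\max\big(\sqrt{p/n},1\big)\|\Sigma\|_2\Big).$$

The second is the main result.

**Theorem 2.** *Assume (C3), (C5) and $s_R>c(p)$. Let $\varepsilon_1>0$, and suppose that either*

1. *(C1) holds and $\varepsilon_1<\beta/4$, or*
2. *(C2) holds and $\ell(\beta-2\varepsilon_1)>2$.*

*Then, with $\rho_*$ given by (1),*

$$|\hat\rho^e-\rho_*|+|\rho^o-\rho_*|=o_P(p^{-\varepsilon_1}),\qquad \|\widehat\Sigma^e_w-\widehat\Sigma^o_w\|_2=o_P(p^{-\varepsilon_1}\sigma_*).$$

**Remark 2.** This implies Theorem 2 of [13], which asserts that $\hat\rho^e-\rho^o\to0$ and that, with probability tending to one,

$$\|\widehat\Sigma^e_w-\widehat\Sigma^o_w\|_2\le Cp^{-\varepsilon_1}\max\left\{\sqrt{\frac{s_R\log p}{n}}\,\sigma_*,\ \sigma_*,\ \sqrt{\frac pn}\,\|\Sigma\|_2\right\}.$$

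There $\varepsilon_1$ is an unspecified small constant introduced in a further condition (C6), which remains true when $\varepsilon_1$ is decreased. Under (C1), our bound $\varepsilon_1<\beta/4$ says how small is enough. Under (C2), the hypotheses of [13] include $\ell(\beta-4\xi-2\varepsilon_1)>2$, so our theorem applies with the same $\varepsilon_1$.

Condition (C6) also asks for $\gamma_k<2-4\xi-4\zeta-\varepsilon_1$ for $k=1,2$, where $|\mathcal T|\asymp p^{\gamma_1}$ and $|\mathcal T^c|\asymp p^{\gamma_2}$. Since $\max(\gamma_1,\gamma_2)=2$, these two inequalities must be read as alternatives, as in Lemma 6 of [13]. We use neither. Finally, if $s_R\le c(p)$, both weights equal $1$ on the support recovery event on which [13] works, and the two estimators coincide.

## Appendix

We quote three standard inequalities.

* **Bernstein** [3, Chapter 2]. The average of $m$ independent centered variables, each bounded by $b$ and of variance at most $v$, exceeds $x$ in modulus with probability at most $2\exp\{-mx^2/(2v+2bx/3)\}$.
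* **Gaussian concentration** [3, Theorem 5.6]. If $G$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $P(|f(G)-Ef(G)|>x)\le2e^{-x^2/2}$.
* **Rudelson** [12, Theorem 5.1(1)]. Independent positive semidefinite $p\times p$ matrices $M_k$, $p\ge2$, satisfy $E\|\sum_kM_k\|_2\le2\|\sum_kEM_k\|_2+C\log p\;E\max_k\|M_k\|_2$.

Under (C1) every moment of $y_j$ is bounded, and we set $\ell=1+4/\beta$. In all cases, then, $E|y_j|^{4\ell}\le C$ and $\ell\beta>2$. Thus $\alpha>4\xi$ and $\alpha\ell>2+4\xi$, which give

$$\lambda+p\lambda^\ell=o(p^{-2\xi}). \tag{2}$$

Put $a=\|R_{\rm off}\|_F^2$ and $A=\|\Sigma_{\rm off}\|_F^2$. For $i\ne j$ we have $1\lesssim\operatorname{var}(x_ix_j)\lesssim\sigma_{ii}\sigma_{jj}\lesssim p^{2\zeta}$. Whenever $\sigma_{ij}\neq0$, we also have $\operatorname{var}(s_{ij})\lesssim p^{2\xi}\sigma_{ij}^2/n\lesssim\sigma_{ij}^2$. Hence

$$|\mathcal T|p^{-2\xi}\lesssim a\lesssim A\lesssim p^{2\zeta}a,\qquad E\|S_{n,\mathcal T}\|_F^2\lesssim A,\qquad E\|D_n\|_F^2\lesssim\|D\|_F^2. \tag{3}$$

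For every fixed matrix $M$,

$$\operatorname{var}(Y^\top MY)\le w\|M\|_F^2,\qquad w=\begin{cases}Cp\log^2p&\text{under (C1)},\\ C&\text{under (C2)}.\end{cases} \tag{4}$$

Under (C2), write $Y=\Gamma z$ with $\Gamma\Gamma^\top=R$. Expanding the variance bounds it by $C\|\Gamma^\top M\Gamma\|_F^2$, and (C5) gives (4). Under (C1), the event $\mathcal B=\{|Y|^2>Cp\log^2p\}$ has probability at most $p^{-4}$ by a union bound. Then (4) follows from

$$(Y^\top MY)^2\le Cp\log^2p\,|MY|^2+\|M\|_F^2|Y|^4\mathbf 1_{\mathcal B},$$

since $E|MY|^2\lesssim\|M\|_F^2$ and $E|Y|^8\lesssim p^4$.

The bounds (3) and the lemmas below apply equally to any subsample of size $\asymp n$, with the same $\lambda$.

**Lemma 1.** *Let $\widetilde S=(\tilde s_{ij})=D^{-1/2}S_nD^{-1/2}$. There is a random matrix $h$ with nonnegative entries and $E\|h\|_F^2\lesssim p^2\lambda^{2\ell}$ such that*

$$|r_{n,ij}-r_{ij}|\le\lambda+h_{ij},\qquad |\tilde s_{ii}-1|\le\lambda+h_{ii}$$

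*for all $i,j$, and $|r_{n,ij}-\tilde s_{ij}|\le\lambda^2+2h_{ij}$ on $\mathcal T^c$.*

*Proof.* Let $u_{ij}=|\tilde s_{ij}-r_{ij}|$ and $h_{ij}=(u_{ij}+u_{ii}+u_{jj}-\lambda)_+$. Since $\tilde s_{ij}=r_{n,ij}\sqrt{\tilde s_{ii}\tilde s_{jj}}$,

$$|r_{n,ij}-\tilde s_{ij}|\le|r_{n,ij}|(u_{ii}+u_{jj}).$$

As $|r_{n,ij}|\le1$, the first two inequalities follow. On $\mathcal T^c$ the right side is at most $\min(1,\lambda+h_{ij})(\lambda+h_{ij})\le\lambda^2+2h_{ij}$.

To bound $h$, split $y_iy_j$ into the parts where $|y_iy_j|\le1/\lambda$ and $|y_iy_j|>1/\lambda$, and center each. The sample average of the second part has variance at most $\lambda^{2\ell-2}E|y_iy_j|^{2\ell}/n\lesssim\lambda^{2\ell}$. The average of the first part is bounded by $2/\lambda$. By Bernstein's inequality, it exceeds $\lambda/3$ in modulus with probability at most $2p^{-cK^2}$, where $c$ does not depend on $K$. For large $K$ this gives $E(u_{ij}-\lambda/3)_+^2\lesssim\lambda^{2\ell}$, and so $Eh_{ij}^2\lesssim\lambda^{2\ell}$. □

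**Lemma 2.** $E(\hat\tau^e)^2\lesssim(nA/p^2)^2$.

*Proof.* If $\mathcal T$ is empty, then $\hat\tau^e=0$. Otherwise $nA/p^2\gtrsim p^{\alpha-2-2\xi}$ by (3). Since $\hat\tau^e\le1$, we may assume $\alpha<2+2\xi$, and then $\xi+2\zeta<1$.

Let $m$ be the size of $U$ and $N=\|S^U_{\rm off}\|_F^2$. It suffices to show that, for some $c_0>0$,

$$P(N\le c_0p^2/m)\le3e^{-c_0p^\xi/2}. \tag{5}$$

Indeed, outside this event $\hat\tau^e\lesssim np^{-2}\|S^U_{\mathcal T}\|_F\|S^V_{\mathcal T}\|_F$, and independence and (3) finish the proof.

Let $W=(XX^\top-X'X'^\top)_{\rm off}$, where $X'$ is an independent copy of $X$. Let $G$ be an independent $p\times p$ matrix of i.i.d. standard Gaussian variables. Set

$$t^2=\frac{p^{\xi-2}}m,\qquad f(G)=\Big\{mE_W\sin^2\big(t\langle G,W\rangle/2\big)\Big\}^{1/2}.$$

The characteristic function $\phi$ of $(XX^\top)_{\rm off}$ satisfies $|\phi(tG)|^2=1-2f(G)^2/m$. Therefore

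$$Ee^{-t^2m^2N/2}=E\phi(tG)^m\le Ee^{-f(G)^2}. \tag{6}$$

By the triangle inequality in $L^2$ and (4), the squared Lipschitz constant of $f$ is at most $mt^2w\sigma_*^2\lesssim p^{\xi+2\zeta-1}\log^2p\to0$. With $\omega=t^2\|W\|_F^2/2$,

$$Ef(G)^2=\frac m2E(1-e^{-\omega})\ge\frac m4\big(E\omega-E\omega^\ell\big).$$

Here $mE\omega\gtrsim p^\xi$ by (C3). From $\|W\|_F\le|X|^2+|X'|^2$ we get $mE\omega^\ell\lesssim p^{\alpha-\ell(\alpha-\xi-2\zeta)}$. This tends to $0$, because $\ell(\alpha-\xi-2\zeta)\ge\ell\beta+3\xi>\alpha$.

Thus $Ef(G)^2\gtrsim p^\xi$. By Gaussian concentration, $f(G)$ has bounded variance, so $Ef(G)\gtrsim p^{\xi/2}$. The same inequality with $x=Ef(G)/2$ then gives $Ee^{-f(G)^2}\le3e^{-c_0p^\xi}$. Markov's inequality and (6) yield (5). □

**Lemma 3.** *Let $\kappa=1+\operatorname{tr}\Sigma/(n\|\Sigma\|_2)$. Then*

$$\|S_{n,\rm off}\|_2=O_P(\kappa\|\Sigma\|_2\log^3p),\qquad \kappa\hat\tau^e=O_P(1),\qquad \kappa\tau^o=O(1).$$

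*Proof.* Under (C1), the largest of the $np$ squared standardized observations has expectation $O(\log^2p)$, so $E\max_k|X_k|^2\lesssim\operatorname{tr}\Sigma\,\log^2p$. Under (C2), (4) with $M=D$ gives

$$E\max_k|X_k|^2\le\operatorname{tr}\Sigma+\sqrt{n\operatorname{var}|X|^2}\lesssim\operatorname{tr}\Sigma+\sqrt{n\|\Sigma\|_2\operatorname{tr}\Sigma}\lesssim n\kappa\|\Sigma\|_2.$$

The first claim follows from Rudelson's inequality and $\|S_{n,\rm off}\|_2\le2\|S_n\|_2$.

The matrix $S^U$ has rank at most $n$. By the definition of $\hat\tau^e$ and (3),

$$\hat\tau^e\frac{(\operatorname{tr}S^U)^2}{n}\le\hat\tau^e\|S^U\|_F^2\le\|S^U_{\mathcal T}\|_F\|S^V_{\mathcal T}\|_F+\|\operatorname{diag}S^U\|_F^2=O_P(\|\Sigma\|_F^2).$$

Now $\|\Sigma\|_F^2\le\|\Sigma\|_2\operatorname{tr}\Sigma$. Also $\operatorname{tr}S^U/\operatorname{tr}\Sigma\to1$ in probability, because $E|X|^4\lesssim(\operatorname{tr}\Sigma)^2$. This proves the second claim. The third follows in the same way from $\tau^o(\operatorname{tr}\Sigma)^2/n\le\tau^oE\|S_n\|_F^2\le A+E\|D_n\|_F^2$. □

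**Proof of Theorem 1.** Let $B=\sum_{i\ne j}\operatorname{var}(x_ix_j)$. Then $p^2\lesssim B\lesssim p^{2+2\zeta}$ and $\tau^o=\Pi\{A/(A+B/n)\}$.

If $\mathcal T$ is empty or $\gamma_1<2-\alpha-2\xi-2\zeta$, then $nA/p^2\lesssim p^{-2\xi}$. By Lemma 2 and the formula for $\tau^o$, both intensities are $O_P(p^{-2\xi})$. In the remaining case, (3) gives $B/(nA)\lesssim p^{-2\eta}$ for some $\eta>0$. Then $S^U_{\rm off}$ and $S^V_{\rm off}$ are within Frobenius distance $O_P(p^{-\eta}\sqrt A)$ of $\Sigma_{\rm off}$, so both ratios inside $\Pi$ are $1+O_P(p^{-\eta})$.

In either case $|\hat\tau^e-\tau^o|=O_P(p^{-\eta})$ for some $\eta>0$. Lemma 3 gives $\kappa|\hat\tau^e-\tau^o|=O_P(1)$, and $\kappa\le1+p/n$. Multiplying these three bounds, we obtain

$$\kappa|\hat\tau^e-\tau^o|=O_P\big(p^{-\eta/2}\sqrt{1+p/n}\big).$$

The first claim of Lemma 3 now proves the theorem for any $\varepsilon_1<\eta/2$. □

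**Proof of Theorem 2.** Put

$$\delta=p^{-\varepsilon_1-\xi/2},\qquad d=p\lambda^2,\qquad \nu=p^{2\zeta-1}n\lambda.$$

Since $s_R>1$, the set $\mathcal T$ is nonempty and $a\gtrsim p^{-2\xi}$. In both cases $\ell(\beta-2\varepsilon_1)>2$, so $\alpha>4\xi+4\zeta+2\varepsilon_1$ and $\alpha\ell>2+4\xi+2\varepsilon_1$. Using (3) and $d\nu\asymp p^{2\zeta}\lambda\log p$, we get

$$\lambda\sqrt{|\mathcal T|}\lesssim\delta\sqrt a,\qquad p\lambda^\ell+d\nu\lesssim\delta p^{-\xi}\lesssim\delta\min(1,\sqrt a). \tag{7}$$

Write $\tau=\hat\tau^e$. Lemma 2 and (3) give

$$E(\tau p\lambda)^2\lesssim a^2\nu^2,\qquad E\tau\lesssim a\nu^2. \tag{8}$$

*Step 1: the decomposition.* This step applies both to the whole sample and to $U$. Let $Z=R_n-\widehat R_1$ and $F=(\widehat R_1-R)_{\rm off}$. By the definition of soft thresholding and Lemma 1,

$$|Z_{ij}|\le\lambda,\qquad |F_{ij}|\le2\lambda\mathbf 1\{(i,j)\in\mathcal T\}+h_{ij}. \tag{9}$$

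With $H=(1-\tau)R_{\rm off}-\tau Z_{\mathcal T^c}$, we have the identities

$$R-\widehat R_2=H-\tau F-\tau Z_{\mathcal T},\qquad \Delta=H+(1-\tau)F-\tau Z_{\mathcal T}-\lambda I. \tag{10}$$

Thus $R-\widehat R_2$ and $\Delta_{\rm off}$ both lie within Frobenius distance $b=\|F\|_F+\lambda\sqrt{|\mathcal T|}$ of $H$. By (7) and (9), $Eb^2\lesssim\delta^2a$.

The two terms of $H$ have disjoint supports, so $q=\|H\|_F^2=(1-\tau)^2a+\tau^2\|Z_{\mathcal T^c}\|_F^2$. Hence, by (8),

$$q\ge\varepsilon'^2a,\qquad E|q-a|\le2aE\tau+E(\tau p\lambda)^2\lesssim a^2\nu^2. \tag{11}$$

By (10), $\langle R-\widehat R_2,\Delta\rangle$ differs from $q$, and $\|\Delta\|_F^2$ differs from $q+d$, by at most $2b\sqrt q+b^2$. Since $q\gtrsim a$, this error is $O_P(\delta)\,q$, and its expectation is $O(\delta)\,Eq$ by the Cauchy–Schwarz inequality. With $\psi(x)=x/(x+d)$, it follows that

$$L^o=\psi(Eq)+O(\delta),\qquad \frac{\langle R-\widehat R_2,\Delta\rangle}{\|\Delta\|_F^2}=\psi(q)+O_P(\delta). \tag{12}$$

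For $x\ge\varepsilon'^2a$,

$$|\psi(x)-\psi(a)|\le\frac{d|x-a|}{xa}\lesssim\frac da\min\Big(1,\frac{|x-a|}a\Big)\le\frac{d\sqrt{|x-a|}}{a^{3/2}}.$$

By (11) and (7), the last expression is $O(d\nu/\sqrt a)=O(\delta)$ at $x=Eq$, and $O_P(\delta)$ at $x=q$. Since $\psi(a)=\rho_*$, both quantities in (12) equal $\rho_*+O_P(\delta)$.

*Step 2: the validation sample.* In this step $\Delta$, $\tau$ and $h$ are computed from $U$. The weight $\widehat L^e$ differs from the second quantity in (12) by $\langle R_n^V-R,\Delta\rangle/\|\Delta\|_F^2$. By Step 1, $\|\Delta\|_F^2\gtrsim a+d$ with probability tending to one.

Let $J=\Delta_{\mathcal T^c}$. By (8)–(10),

$$\|J\|_F\le\|h\|_F+\tau p\lambda=O_P(p\lambda^\ell+a\nu).$$

The matrix $R_n^V-R$ has zero diagonal, so Lemma 1 applied to $V$ gives

$$|\langle R_n^V-R,\Delta\rangle|\le\big(\lambda\sqrt{|\mathcal T|}+2\|h^V\|_F\big)\|\Delta\|_F+d\|J\|_F+|\langle\widetilde S^V,J\rangle|.$$

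Divide by $\|\Delta\|_F^2$. By (7), the first term becomes $O_P(\delta)$ and the second becomes $O_P(p\lambda^\ell+d\nu)=O_P(\delta)$.

Given $U$, the ratio $\langle\widetilde S^V,J\rangle/\|\Delta\|_F^2$ has mean zero. By (4), its conditional variance is at most a constant times

$$v=\frac{w\|J\|_F^2}{n\|\Delta\|_F^4}.$$

Note that $\|J\|_F\le\|\Delta\|_F$. Under (C2), this gives $v=O_P(1/(na))=O_P(\delta^2)$. Under (C1), $\alpha\ell>4$ gives $p\lambda^\ell\lesssim1/p\lesssim a\nu$, and therefore

$$v\le\frac{w\|J\|_F}{n\|\Delta\|_F^3}=O_P\Big(\frac{w\nu}{n\sqrt a}\Big)=O_P\big(p^{-\beta/2-\xi}\log^3p\big)=O_P(\delta^2),$$

because $\varepsilon_1<\beta/4$. By Chebyshev's inequality the third term is also $O_P(\delta)$. Hence $\widehat L^e=\rho_*+O_P(\delta)$.

*Step 3: conclusion.* Return to the whole sample. By (2), (C3) and Lemma 1, with probability tending to one,

$$|r_{n,ij}|\ge|r_{ij}|-\lambda-\|h\|_F>\lambda\quad\text{for all }(i,j)\in\mathcal T.$$

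On this event $\hat s\ge s_R>c(p)$, so $\hat\rho^e=\widehat L^e$. Since $\rho^o=L^o$, the claim about the weights is proved.

For the norm, write

$$\widehat\Sigma^e_w-\widehat\Sigma^o_w=(\hat\rho^e-\rho^o)\Big\{D_n^{1/2}(\widehat R_1-I)D_n^{1/2}-\tau S_{n,\rm off}\Big\}.$$

Every row of $R$ has norm at most $\|R\|_2$, so $s_R\lesssim p^{2\xi}$. By (9) and (2), $\|\widehat R_1-R\|_2\le2\lambda s_R+\|h\|_F=o_P(1)$, and hence $\|\widehat R_1-I\|_2=O_P(1)$. Lemma 1 gives $\|D_n\|_2=O_P(\sigma_*)$. Lemma 3 and $\|\Sigma\|_2\le\sigma_*\|R\|_2$ give $\tau\|S_{n,\rm off}\|_2=O_P(\sigma_*\log^3p)$. Therefore

$$\|\widehat\Sigma^e_w-\widehat\Sigma^o_w\|_2=O_P(\delta\sigma_*\log^3p)=o_P(p^{-\varepsilon_1}\sigma_*).\qquad\square$$
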